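# Non-Universal Representation Spaces Barely Beat Ultrametrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every $n$-point metric space has a subset of $n^{1-O(1/D)}$ points which embeds with distortion $D$ into an ultrametric, and hence into the space of Gaussian mixtures with a transport metric. We show that richer geometries can do almost no better. For any class of representation spaces, either all finite metric spaces embed with distortion arbitrarily close to $1$, or, for every $D\ge 3$ and all large $n$, some $n$-point set has no subset of more than $n^{1-1/(CD\log^C D)}$ points that embeds with distortion $D$. The second alternative holds for Gaussian mixtures, quadratic Wasserstein spaces, Alexandrov spaces of nonnegative curvature, CAT(0) spaces, and Banach spaces of finite cotype. At small distortion the geometry does matter. For multivariate Gaussian mixtures, the transition from logarithmic to polynomial subsets occurs at distortion $\sqrt2$, whereas for Hilbert space it occurs at $2$.

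## 1 Introduction

Many learning pipelines begin by moving data from a metric space into a *representation space* where computation is convenient. Euclidean spaces distort some datasets badly, so hyperbolic spaces, products of space forms, and spaces of probability measures have all been proposed as replacements. Each suits a particular kind of data. It is less clear what they offer when nothing is known about the data in advance.

### 1.1 What Does a Richer Geometry Buy?

Kratsios, Debarnot and Dokmanić [8] propose Gaussian mixtures, with the metric of Delon and Desolneux [4], as a single representation space for all data. Their bi-Lipschitz guarantee for an arbitrary dataset is obtained by embedding a large subset of it. The subset comes from the nonlinear Dvoretzky theorem [2, 3, 13, 17]: out of any $n$ points, at least $n^{1-2e/D}$ embed with distortion $D$ into an ultrametric.

This embedding passes through a Euclidean space and makes no use of the curvature of the target, which [8] lists as a limitation. At the same time, the discussion there suggests that the known Hilbertian upper bounds on the size of the subset should constrain every model. These two expectations pull in opposite directions. Can Gaussian mixtures, or any other representation space, hold substantially more of an arbitrary dataset than an ultrametric can?

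### 1.2 Known Obstructions

Bartal, Linial, Mendel and Naor [2] used expanders to show that the exponent $1-\Theta(1/D)$ is optimal for Hilbert space. For a general target that excludes some finite metric at distortion $D$, they showed that the exponent is smaller than $1$.

For targets of nonnegative curvature, their Markov type argument on the Hamming cube, together with a theorem of Ohta [18], gives $1-c/D^2$. Karamanlis and Kravaris [7] recently obtained bounds for subsets of the cube in CAT(0) spaces. The cube itself cannot give much more than $1-c/D^2$, even for Hilbert space [2, Theorem 1.10].

There is reason to suspect that $1-\Theta(1/D^2)$ is the truth for transport metrics. Andoni, Naor and Neiman [1] proved that the square root of every finite metric embeds almost isometrically into $\mathcal P_2(\mathbb R^3)$. Thus no sequence of bounded degree graphs is an expander with respect to that space, and every set of aspect ratio less than $D^2$ embeds into it with distortion $D$. Any better obstruction must involve many scales at once.

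### 1.3 Summary of Contributions

We show that this suspicion is false. Unless a class of representation spaces contains all finite metrics almost isometrically, its exponent is at most $1-D^{-1-o(1)}$ (Theorem 1). No assumption is made on curvature, dimension or linear structure, or on how the feature map is computed. The hard datasets are grids with the maximum norm.

The main step (Lemma 6) is a structure theorem: every sufficiently dense subset of a high-dimensional grid contains a stretched image of a product of many Cantor-like sets. It is a multiscale relative of the max-norm Ramsey theorems of Kupavskii and Sagdeev [9] and Frankl, Kupavskii and Sagdeev [6]. Its linear prototype is the theorem of Figiel and Johnson [5] that large subspaces of $\ell_\infty^M$ contain large copies of $\ell_\infty^w$.

We also identify a regime where mixtures do beat Hilbert space, namely distortions between $\sqrt2$ and $2$ (Theorem 4).

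## 2 Geometric Background

Throughout, $\|\cdot\|$ is the maximum norm, logarithms are natural, $[M]=\{1,\dots,M\}$, and $e_1,\dots,e_M$ is the standard basis.

### 2.1 Distortion and Universality

Let $\mathfrak R$ be a class of metric spaces, possibly with one member. A metric space $(X,d_X)$ *embeds into $\mathfrak R$ with distortion $D$* if there are $(Y,\rho)\in\mathfrak R$, $f:X\to Y$ and $\lambda>0$ such that
$$\lambda\, d_X(x,x')\le \rho(f(x),f(x'))\le \lambda D\, d_X(x,x')\qquad(x,x'\in X).$$
We call $\mathfrak R$ *universal* if every finite metric space embeds into it with every distortion $D>1$. The *Ramsey function* $R_{\mathfrak R}(n,D)$ is the largest $m$ such that every $n$-point metric space has an $m$-point subset which embeds into $\mathfrak R$ with distortion $D$.

### 2.2 Ultrametrics

A finite ultrametric is the set of leaves of a rooted tree whose internal nodes $v$ carry labels $u_v>0$, decreasing away from the root. The distance between two leaves is the label of their lowest common ancestor. Finite ultrametrics embed isometrically into Euclidean space. We use the following facts about an arbitrary $n$-point metric space.

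- **(F1)** [17] For $D>2$, at least $n^{1-2e/D}$ of its points embed into an ultrametric with distortion $D$.
- **(F2)** [2, Theorem 3.26] For $0<\varepsilon<1$, at least $n^{c(\varepsilon)}$ of its points embed with distortion $2+\varepsilon$ into an ultrametric in which each label is at most $\varepsilon$ times that of its parent. Here $c(\varepsilon)>0$.
- **(F3)** [3] For $D>1$, at least $c(D)\log n$ of its points embed into Hilbert space with distortion $D$. Here $c(D)>0$.

### 2.3 Mixed-Gaussian Optimal Transport

Let $\mathcal P_2(Y)$ be the quadratic Wasserstein space over $Y$, with metric $\mathcal W_2$. A Gaussian mixture on $\mathbb R^d$ can be viewed as a finitely supported measure on the set of possibly degenerate Gaussians. The space $(\mathcal{GM}_2(\mathbb R^d),\mathcal{MW}_2)$ of [4] is then a subset of $\mathcal P_2(\mathcal P_2(\mathbb R^d))$.

It contains every finite subset of $\mathbb R^m$ isometrically, through $x\mapsto\frac1m\sum_j\delta_{\sqrt m(x_j+jB)e_1}$ with $B$ large. We also use the theorem quoted in the introduction.

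- **(F4)** [1, Theorem 1 and its proof] For every finite metric space $(X,d_X)$ and $\varepsilon>0$, the space $(X,\sqrt{d_X})$ embeds with distortion $1+\varepsilon$ into the finitely supported measures in $\mathcal P_2(\mathbb R^3)$.

The Lang–Schroeder–Sturm inequality [10, 20] states that any points $y_0,\dots,y_m$ in an Alexandrov space of nonnegative curvature satisfy
$$\sum_{a,b=1}^m\rho(y_a,y_b)^2\le 2m\sum_{a=1}^m\rho(y_0,y_a)^2. \tag{1}$$
It holds in $\mathbb R^d$, and it passes from $Y$ to $\mathcal P_2(Y)$ by gluing optimal couplings along $y_0$. Hence it holds for Gaussian mixtures. In any space satisfying (1), the star graph with $m$ leaves requires distortion at least $\sqrt{2(m-1)/m}$.

## 3 Main Results

Table 1 compares upper bounds on the exponent $\log R_{\mathfrak R}(n,D)/\log n$ for large $D$, as $n\to\infty$.

| Representation space | Earlier bound | This paper |
|---|---|---|
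| Ultrametrics, Hilbert space | $1-c/D$ (sharp) | |
| Gaussian mixtures, $\mathcal P_2(\mathbb R^d)$, nonnegative curvature | $1-c/D^2$ | $1-1/(CD\log^CD)$ |
| Any non-universal class | less than $1$ | $1-1/(CD\log^CD)$ |

*Table 1: Upper bounds on the Ramsey exponent.*

### 3.1 Limits for General Representation Spaces

**Theorem 1 (Ramsey Dichotomy).** *If $\mathfrak R$ is not universal, there is $C=C(\mathfrak R)$ such that, for every $D\ge3$ and all $n\ge n_0(\mathfrak R,D)$,*
$$R_{\mathfrak R}(n,D)\le n^{\,1-\frac{1}{CD(\log D)^C}} .$$

If $\mathfrak R$ is universal, then of course $R_{\mathfrak R}(n,D)=n$ for all $D>1$. By (F1), Theorem 1 is optimal up to the polylogarithmic factor whenever $\mathfrak R$ contains the finite ultrametrics.

**Theorem 2 (Embeddable Sets Lose Dimension).** *If $\mathfrak R$ is not universal, there is $C=C(\mathfrak R)$ with the following property. For $D\ge3$ and $M\ge M_0(\mathfrak R,D)$, every $X\subseteq\ell_\infty^M$ which embeds into $\mathfrak R$ with distortion $D$ has Hausdorff dimension at most*
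$$\Big(1-\frac1{CD(\log D)^C}\Big)M .$$

In the other direction, Mendel and Naor [15] showed that every compact metric space has a subset, of at least $1-O(1/D)$ times its dimension, which embeds into an ultrametric with distortion $D$.

### 3.2 Consequences: Gaussian Mixtures and Curved Spaces

**Corollary 3 (The Exponent Does Not Depend on Curvature).** *Let $\mathfrak R$ be $\mathcal{GM}_2(\mathbb R^d)$ or $\mathcal P_2(\mathbb R^d)$ for some $d\ge1$, the class of Alexandrov spaces of nonnegative curvature, or the class of CAT(0) spaces. There is an absolute constant $C$ such that, for $D\ge3$ and all large $n$,*
$$n^{1-\frac{2e}{D}}\le R_{\mathfrak R}(n,D)\le n^{1-\frac1{CD(\log D)^C}}.$$
*The same holds for any infinite-dimensional Banach space of finite cotype, with $C$ depending on the space and $6$ in place of $2e$.*

*Proof.* The lower bounds follow from (F1), together with Dvoretzky's theorem in the Banach case. For the upper bounds we check non-universality. The class of all spaces satisfying (1) excludes the star with three leaves. CAT(0) spaces exclude the $4$-cycle, by the quadrilateral inequality. For finite cotype, see [2, Corollary 2.9]. ∎

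In particular, the subsets embedded in [8] by small probabilistic transformers have essentially the largest possible size. More mixture components, multivariate outputs and larger networks cannot change the power of $D$.

### 3.3 Where the Geometry Helps: Small Distortion

For Hilbert space, the Ramsey function is logarithmic in $n$ when $1<D<2$ and polynomial when $D>2$ [2]. Mixtures move this threshold.

**Theorem 4 (Phase Transition at $\sqrt2$).** *Let $\mathfrak R$ be $\mathcal{GM}_2(\mathbb R^d)$ with $d\ge2$, or $\mathcal P_2(\mathbb R^d)$ with $d\ge 3$. If $1<D<\sqrt2$, then $R_{\mathfrak R}(n,D)=\Theta_D(\log n)$. If $D>\sqrt2$, then $R_{\mathfrak R}(n,D)\ge n^{c(D)}$ with $c(D)>0$.*

## 4 Outline of the Proofs of Main Results

Theorems 1 and 2 follow from two lemmas, one about the representation space and one about the data. Both are proved in the appendix, as is Theorem 4.

In a grid $\{0,\dots,\ell\}^w$, an *edge* is an ordered pair of points at distance at most $1$. A *line* is an ordered pair of points which agree except in one coordinate, where they equal $0$ and $\ell$. The *length* of a pair under a map $F$ is the distance between its images.

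Fix an integer $k\ge3$ and a real $2<\beta<k$. Let $\mathbb K_N=\{0,\dots,k^N-1\}$. A *$j$-interval* is a set $\{ak^j,\dots,(a+1)k^j-1\}$ with $a$ an integer, and a *$j$-cube* is a product of $j$-intervals. A map $F$ from $\mathbb K_N^w$ to a metric space is *$B$-Cantor* if, for $1\le j\le N$, every edge contained in a $j$-cube has length at most $B\beta^j$.

The triangle inequality allows lines to have length of order $Bk^N$. Non-universality forces one of them to be much shorter.

**Lemma 5 (Non-Universal Spaces Contract Cantor Cubes).** *If $\mathfrak R$ is not universal, there are $k\ge3$, $\beta\in(2,k)$ and $\Gamma>0$ with the following property. For every $N$ there is $w$ such that, under any $B$-Cantor map from $\mathbb K_N^w$ to a member of $\mathfrak R$, some line has length at most $\Gamma B\beta^N$.*

**Lemma 6 (Key Lemma: Dense Sets Contain Stretched Cantor Cubes).** *Let $k\ge3$ and $\beta\in(2,k)$. There are $C_1,L_0$ such that for each integer $L\ge L_0$ there are integers $N$ and $q\ge2$, with $\log q\le L^2$, for which the following holds for every $w$ and all sufficiently large $M$.*

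*If $X\subseteq[0,q)^M$ meets at least $e^{-2^{-L}M}q^M$ of the cubes $z+[0,1)^M$, $z\in\mathbb Z^M$, then there is a $4$-Cantor map $\mathbb K_N^w\to X$ under which every line has length at least $(2^LL^{-C_1}-4)\beta^N$.*

Lemma 6 is proved one scale at a time, in three steps. We first thicken the set until it has long runs in most coordinate directions. An entropy argument then shows that one can move along the runs in $w$ random directions simultaneously, while keeping control of the structure found at the previous scale. Finally we cover the runs by copies of that structure.

*Proof of Theorems 1 and 2.* Take $k,\beta,\Gamma$ from Lemma 5. Let $L\ge L_0$ be the least integer with $2^LL^{-C_1}-4>4\Gamma D$. Then $L=O(\log D)$ and $2^L=O(D(\log D)^{C_1})$. Take $N,q$ from Lemma 6, then $w$ from Lemma 5, and then $M$ large. Put
$$\delta=2^{-L}/\log q\ \ge\ 2^{-L}L^{-2}.$$

Let $X\subseteq\ell_\infty^M$ embed into $\mathfrak R$ with distortion $D$. Divide any half-open axis-parallel cube into $q^M$ equal subcubes. We claim that $X$ meets fewer than $e^{-2^{-L}M}q^M=q^{(1-\delta)M}$ of them.

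Otherwise, rescale the cube to $[0,q)^M$ and compose the map of Lemma 6 with the embedding. For some $\lambda>0$, the result is a $4\lambda D$-Cantor map all of whose lines are longer than $4\lambda D\Gamma\beta^N$. This contradicts Lemma 5.

Iterating the claim, $X$ meets at most $q^{(1-\delta)Mt}$ subcubes of the $t$-th generation, which proves Theorem 2. For Theorem 1, let $t$ be least with $q^{Mt}\ge n$, and take any $n$ points of $\{0,\dots,q^t-1\}^M$. An embeddable subset has at most $(q^Mn)^{1-\delta}\le n^{1-\delta/2}$ points when $n$ is large. ∎

## 5 Limitations and Possible Improvements

We do not know whether the factor $(\log D)^C$ can be removed. Its main source is the covering step, Lemma 10. The thresholds $n_0$ and $M_0$ come from a compactness argument and are not explicit. For this reason Theorem 1 does not address the distortion needed to embed all $n$ points, which is the subject of [12, Question 2].

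Our bounds concern subsets in which every pair is well embedded. They do not restrict guarantees that may discard an arbitrary collection of pairs.

For univariate mixtures, our arguments only locate the phase transition in $[\sqrt2,2]$.

## Appendix A. Proof Details

### A.1 Proof of Lemma 5

We adapt the equality-case and submultiplicativity arguments of Mendel and Naor [14, Section 6]. Write $|\cdot|_F$ for length under $F$, and $\|\cdot\|_{L^2}$ for the $L^2$ norm of a random variable.

**Lemma 7 (One Strict Inequality).** *If $\mathfrak R$ is not universal, there are integers $k\ge3$ and $m\ge1$, a number $0<\kappa<k$, and a random line $\ell$ and random edge $e$ of $\{0,\dots,k\}^m$ such that every map $F$ from this grid to a member of $\mathfrak R$ satisfies*
$$\big\||\ell|_F\big\|_{L^2}\le\kappa\big\||e|_F\big\|_{L^2}.$$

*Proof.* Every finite metric space embeds almost isometrically into max-norm grids. So there are $a,m\ge1$ such that $Q=\{a,\dots,2a\}^m$ does not embed into $\mathfrak R$ with distortion arbitrarily close to $1$. Put $k=3a$.

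A *route* is a path $v_0,\dots,v_k$ of edges such that $(v_0,v_k)$ is a line whose fixed coordinates lie in $\{a,\dots,2a\}$. Choose a route uniformly at random. Let $\ell=(v_0,v_k)$, and let $e$ be a uniformly random step of the route.

Let $u\ne v$ be in $Q$, with $|u_i-v_i|=\|u-v\|$. Then some route in direction $i$ passes through $u$ and $v$ and has the same fixed coordinates as $u$. Indeed, if $u_i<v_i$, go straight to $u$, then to $v$, and use the remaining steps (at least $a$ of them) to restore the other coordinates. The case $u_i>v_i$ is symmetric. Each route also shares its ends with a straight route, which meets $Q$. Hence the steps of all routes form a connected graph.

By the triangle and Cauchy–Schwarz inequalities, the desired inequality holds with $\kappa=k$. Suppose it fails for every $\kappa<k$. Pull back the metrics under violating maps as $\kappa\to k$, normalize the $L^2$ length of $e$ to $1$, and pass to a limiting pseudometric $\rho$ on the union of the routes. Equality holds for $\rho$ with $\kappa=k$, so on every route
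$$\rho(v_s,v_t)=|s-t|\,\rho(v_0,v_k)/k.$$

For $u,v,i$ as above we get $\rho(u,v)=c_i(u)\|u-v\|$, where $kc_i(u)$ is the length of the line through $u$ in direction $i$. Each $u\in Q$ has a neighbour in $Q$ differing in all coordinates, so $c_i(u)$ does not depend on $i$. By symmetry of $\rho$ it does not depend on $u$, and by the normalization it equals $1$. The violating maps therefore embed $Q$ with distortion tending to $1$, a contradiction. ∎

*Proof of Lemma 5.* Choose $\beta$ with $\max\{2,\kappa\}<\beta<k$, and put $\Gamma=2\kappa\beta/(\beta-\kappa)$. We construct a random line of $\mathbb K_N^{m^N}$ whose $L^2$ length is at most $\Gamma B\beta^N$ under every $B$-Cantor map $F$ into a member of $\mathfrak R$. The case $N=0$ is trivial.

Define $g(t)=\min\{tk^{N-1},k^N-1\}$ for $0\le t\le k$. For $|t-t'|\le1$ define $\psi_{t,t'}:\mathbb K_{N-1}\to\mathbb K_N$ by
$$\psi_{t,t+1}(u)=tk^{N-1}+u,\qquad \psi_{t,t-1}(u)=tk^{N-1}-1-u,\qquad\psi_{t,t}(u)=g(t).$$
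Applied coordinatewise, this gives a map $\psi_e:\mathbb K_{N-1}\to\mathbb K_N^m$ for each edge $e=(e^-,e^+)$ of $\{0,\dots,k\}^m$. It sends edges to edges and $j$-intervals into $j$-cubes. Its first and last values are within distance $1$ of $g(e^-)$ and $g(e^+)$.

Let $w=m^{N-1}$, and let $e^1,\dots,e^w$ be independent copies of the edge in Lemma 7. The map $u\mapsto F(\psi_{e^1}(u_1),\dots,\psi_{e^w}(u_w))$ is $B$-Cantor on $\mathbb K_{N-1}^w$. Independently take the random line of that grid given by induction, with direction $b$ and fixed coordinates $u_c$, $c\neq b$.

For $x\in\mathbb K_N^m$, let $H(x)$ be the value of $F$ with $x$ in block $b$ and $\psi_{e^c}(u_c)$ in every other block $c$. By induction, and since every edge has length at most $B\beta^N$ under $F$,
$$\big\||e^b|_{H\circ g}\big\|_{L^2}\le \Gamma B\beta^{N-1}+2B\beta^N .$$
The edge $e^b$ is independent of $b$ and of the other blocks. Apply Lemma 7 conditionally on these, with an independent line $\ell$:
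$$\big\||\ell|_{H\circ g}\big\|_{L^2}\le\kappa B(\Gamma\beta^{N-1}+2\beta^N)=\Gamma B\beta^N .$$
Since $g$ sends lines to lines, placing $g(\ell)$ in block $b$ gives the required random line. ∎

### A.2 Thickening

For a finite nonempty $S\subseteq\mathbb Z^M$ put
$$b_i(S)=\frac{|S+\{0,e_i\}|}{|S|}-1\in(0,1].$$
This is the number of maximal runs of $S$ in direction $i$, divided by $|S|$. The next lemma is a form of the region-growing argument [11].

**Lemma 8 (Thickening Creates Long Runs).** *Let $G\subseteq\mathbb Z^M$ be finite and nonempty, and let $\eta\ge1$ be an integer. There is a set $S$ with $G\subseteq S\subseteq G+\{0,\dots,\eta\}^M$ and*
$$\sum_{i=1}^Mb_i(S)\le\frac2\eta\log\frac{|G+\{0,\dots,\eta\}^M|}{|G|}.$$

*Proof.* Choose $0\le t<\eta$ so that, for $G'=G+\{0,\dots,t\}^M$, the quantity $\log(|G'+\{0,1\}^M|/|G'|)$ is at most $1/\eta$ times the logarithm above. For $J\subseteq[M]$ let $G_J=G'+\sum_{i\in J}\{0,e_i\}$.

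Adding $\{0,e_i\}$ does not increase the number of runs in direction $i$. Also $b\le2\log(1+b)$ on $[0,1]$. Hence
$$b_i(G_J)\le b_i(G_{J\setminus\{i\}})\le2\log\frac{|G_{J\cup\{i\}}|}{|G_{J\setminus\{i\}}|}.$$
Let $J$ contain each index independently with probability $x$. The expected sum over $i$ of the right side is $2\frac{d}{dx}\mathbb E\log|G_J|$. Integrating over $x\in[0,1]$ shows that some $G_J$ works. ∎

### A.3 Moving in Several Directions at Once

Let $\mathcal T$ be a finite set of labels, and let $\mathcal U=\{0,\dots,2q\}\times\mathcal T$. We call the first component of an element of $\mathcal U$ its *position*.

For a probability measure $\pi$ on $\mathcal U$ with position marginal $p$, put
$$\operatorname{var}(p)=\sum_{c\in\mathbb Z}|p(c)-p(c-1)|.$$
Let $\tau=1/(4|\mathcal T|)$. For $p(a)>0$, let $\Sigma(\pi,a)$ be the set of $(c,t)$ such that $\pi(c,t)\ge\tau p(a)$ and $p\ge\tau p(a)$ at all integers between $a$ and $c$.

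**Lemma 9 (Decoupling).** *Given $\mathcal U$, $w$ and $\varepsilon>0$, there is $\varepsilon'>0$ such that the following holds for all large $M$.*

*Let $S\subseteq\{0,\dots,2q\}^M$ be nonempty, with labels $t_1,\dots,t_M:S\to\mathcal T$. Let $I$ be a uniformly random $w$-subset of $[M]$, and let $E_I\subseteq S$ be sets with $\mathbb E|E_I|\le\varepsilon'|S|$. Let $Z$ be uniform on $S$, and put $U_i=(Z_i,t_i(Z))$.*

*There are random variables $V_1,\dots,V_M$, with $(Z,V_1,\dots,V_M)$ independent of $I$, such that the conditional laws $\pi_i$ of $U_i$ given $V_i$, and their position marginals $p_i$, satisfy:*

*(i) $\frac1M\sum_i\mathbb E\operatorname{var}(p_i)\le\frac2M\sum_ib_i(S)+\varepsilon$.*

*(ii) With probability at least $1-\varepsilon$, for every $u\in\prod_{i\in I}\Sigma(\pi_i,Z_i)$ there is $z'\in S\setminus E_I$ with $(z'_i,t_i(z'))=u_i$ for $i\in I$ and $|z'_l-Z_l|\le1$ for $l\notin I$.*

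*Proof.* **Step 1: A statement in dimension $w$.** In this step only, let $U=(U_1,\dots,U_w)$ have an arbitrary law $\Pi$ on $\mathcal U^w$, with positions $Z$. Let $\tilde Z=Z+\xi$, where $\xi$ is an independent uniform element of $\{0,1\}^w$. Let $\pi_i$ be the conditional law of $U_i$ given $(\tilde Z_l)_{l\ne i}$, and put
$$\Theta(\Pi)=\sum_iH(U_i\mid\tilde Z)-H(U\mid\tilde Z)\ge0,$$
where $H$ denotes Shannon entropy.

We claim there is $\zeta>0$ such that $\Theta(\Pi)\le\zeta$ implies that, with probability at least $1-\varepsilon/3$,
$$\Pi(u)\ge\zeta\quad\text{for all }u\in\prod_i\Sigma(\pi_i,Z_i). \tag{2}$$

First suppose $\Theta(\Pi)=0$. Call $u,u'\in\mathcal U^w$ *close* if their positions differ by at most $1$ in every coordinate. Two close points of $\operatorname{supp}\Pi$ are compatible with a common value of $\tilde Z$, given which the coordinates are independent. So every *hybrid* of them, taking each coordinate from one or the other, lies in $\operatorname{supp}\Pi$.

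Fix an outcome $(U,\tilde Z)$ of positive probability. Suppose that, for each $i$, $U_i=u_i^0,u_i^1,\dots$ is a finite sequence in $\operatorname{supp}\pi_i$ whose consecutive positions differ by at most $1$. We show by induction on $\sum_i\nu_i$ that $u^\nu=(u_i^{\nu_i})_i$ lies in $\operatorname{supp}\Pi$.

- If $\nu=0$, then $u^\nu=U$.
- If only $\nu_i$ is positive, the definition of $\pi_i$ gives $u'\in\operatorname{supp}\Pi$ with $u'_i=u_i^{\nu_i}$ whose other positions are within $1$ of those of $U$. Then $u^\nu$ is a hybrid of the close points $u'$ and $u^{\nu-e_i}$.
- If $\nu_i,\nu_l>0$ with $i\ne l$, then $u^\nu$ is a hybrid of the close points $u^{\nu-e_i}$ and $u^{\nu-e_l}$.

Now suppose the claim fails for $\zeta=1/r$ with a law $\Pi^r$, for every $r$. Pass to a subsequence converging to $\Pi$. By continuity, $\Theta(\Pi)=0$.

For an outcome of positive probability under $\Pi$, we have $\pi_i^r\to\pi_i$ and $p_i(Z_i)>0$. So for large $r$, each element of $\Sigma(\pi_i^r,Z_i)$ is joined to $U_i$ by a sequence as above. Thus $\prod_i\Sigma(\pi^r_i,Z_i)\subseteq\operatorname{supp}\Pi$, and (2) holds for $\Pi^r$ when $r$ is large. The remaining outcomes have probability tending to $0$. This contradiction proves the claim.

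**Step 2: Pinning.** Return to dimension $M$, and put $\tilde Z=Z+\xi$ with $\xi$ independent and uniform on $\{0,1\}^M$. We use the pinning argument of Montanari [16] and Raghavendra and Tan [19], in two stages.

Let $P$ be a large integer. Choose independently and uniformly indices $l_1,l_2,\dots,i_1,i_2,\dots\in[M]$ and integers $0\le\mu<P^2$ and $0\le\nu<P$. Put
$$W_1=(Z_{l_1},\dots,Z_{l_\mu}),\qquad W_2=(U_{i_1},\dots,U_{i_\nu}),\qquad W=(W_1,W_2).$$
All entropies are computed with these choices fixed, and then averaged over them.

Summing over $\mu$ with the chain rule, the mutual information $\mathsf I(W_2;Z_{l_{\mu+1}}\mid\tilde Z,W_1)$ has average at most $P\log|\mathcal U|/P^2$.

For each integer $\nu\ge0$, let $h_\nu\in[0,\log|\mathcal U|]$ be the average of $H(U_{i_{\nu+1}}\mid\tilde Z,W_1,U_{i_1},\dots,U_{i_\nu})$. For the tuple $I=(i_{\nu+1},\dots,i_{\nu+w})$, the nonnegative quantity
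$$\Theta_I=\sum_{i\in I}H(U_i\mid\tilde Z,W)-H(U_I\mid\tilde Z,W)$$
has average
$$\frac1P\sum_{\nu<P}\sum_{r<w}(h_\nu-h_{\nu+r})\le \frac{w^2\log|\mathcal U|}{P}.$$

For large $M$ the tuple has distinct entries with probability at least $1/2$. We can therefore fix $\mu$, $\nu$ and the indices defining $W$ so that, with $I$ again a uniform $w$-subset,
$$\mathbb E_I\Theta_I+\frac1M\sum_i\mathsf I(W_2;Z_i\mid\tilde Z,W_1)\le\frac{(2w^2+1)\log|\mathcal U|}P. \tag{3}$$
Set $V_i=((\tilde Z_l)_{l\ne i},W)$.

**Step 3: Proof of (i).** Let $\sigma_i=2\xi_i-1$. Suppose $(V,Z_i)$ is independent of $\xi_i$, and let $p$ be the conditional law of $Z_i$ given $V$. Given $V$, the events $\{\tilde Z_i=c,\xi_i=0\}$ and $\{\tilde Z_i=c,\xi_i=1\}$ have probabilities $p(c)/2$ and $p(c-1)/2$. Hence
$$\mathbb E\operatorname{var}(p)=2\,\mathbb E\big|\mathbb E[\sigma_i\mid V,\tilde Z_i]\big|. \tag{4}$$

For $V=(Z_l,\xi_l)_{l\ne i}$, the left side equals $2b_i(S)$. If $i\notin\{l_1,\dots,l_\mu\}$, this $V$ and $\tilde Z_i$ determine $(\tilde Z,W_1)$. By Jensen's inequality, $\mathbb E|\mathbb E[\sigma_i\mid\tilde Z,W_1]|\le b_i(S)$.

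Given $\tilde Z$, the variables $\sigma_i$ and $Z_i$ determine each other. Pinsker's inequality and (4) with $V=V_i$ now give
$$\mathbb E\operatorname{var}(p_i)\le2b_i(S)+2\sqrt{2\,\mathsf I(W_2;Z_i\mid\tilde Z,W_1)}.$$
For the at most $P^2$ other indices, $\operatorname{var}(p_i)\le2$. By (3), statement (i) holds if $P$, and then $M$, is large enough.

**Step 4: Proof of (ii).** Let $\Pi$ be the conditional law of $U_I$ given $((\tilde Z_l)_{l\notin I},W)$. The measures associated with $\Pi$ in Step 1 are exactly the $\pi_i$ of the statement, and $\mathbb E\,\Theta(\Pi)=\mathbb E_I\Theta_I$.

Take $P$ so large that the right side of (3) is at most $\zeta\varepsilon/3$, and put $\varepsilon'=\zeta\varepsilon/3$. By Markov's inequality and Step 1, with probability at least $1-\varepsilon$, (2) holds and the conditional probability of $Z\in E_I$ is less than $\zeta$.

In that case, for each $u\in\prod_{i\in I}\Sigma(\pi_i,Z_i)$, the event $\{U_I=u,\ Z\notin E_I\}$ has positive conditional probability. Let $z'$ be a value of $Z$ on this event. For $l\notin I$, both $z'_l$ and $Z_l$ lie in $\{\tilde Z_l-1,\tilde Z_l\}$. ∎

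### A.4 Covering a Run

A *ruler of depth $N$* is a map $\phi:\mathbb K_N\to\mathbb Z$ whose increments are $0$ or $1$. It is *centred, of radius* $\operatorname{rad}\phi=r$, if its range is $\{1-r,\dots,r-1\}$. A *truncation* of $\phi$ is its composition with the nearest-point projection onto a nonempty subinterval of its range. A ruler of depth $N+s$ consists of $k^s$ consecutive *pieces*, each a ruler of depth $N$.

**Lemma 10 (Short Rulers Combine into Long Ones).** *Let $\mathcal T$ be the set of centred rulers of depth $N$ and radius at most $q$. Let $K=k^s$ with $s\ge1$, and let $\Lambda=1+\log q$. Let $\pi$ be a probability measure on $\mathcal U$ with position marginal $p$.*

*For each $a$ with $p(a)>0$ there is a centred ruler $\phi'$ of depth $N+s$ and radius $r(a)\le q$ such that every piece of $a+\phi'$ is a truncation of $c+t$ for some $(c,t)\in\Sigma(\pi,a)$. Moreover,*
$$\sum_a\frac{p(a)}{r(a)}\le\frac1q+\Lambda\Big(4\operatorname{var}(p)+\frac{16}K\,\mathbb E_\pi\frac1{\operatorname{rad}t}\Big).$$

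*Proof.* For $p(c)>0$, Markov's inequality gives a label $t_c$ with $\pi(c,t_c)\ge p(c)/(2|\mathcal T|)$ whose radius $\lambda(c)$ satisfies $1/\lambda(c)\le2\,\mathbb E_\pi[1/\operatorname{rad}t\mid c]$.

Write $B_r(a)=\{c\in\mathbb Z:|c-a|<r\}$. Call an integer $r\ge1$ *good for $a$* if
$$\text{(a)}\ \ p\ge p(a)/2\text{ on }B_r(a),\qquad\qquad\text{(b)}\ \sum_{c\in B_r(a)}\frac1{\lambda(c)}<\frac K2 .$$
The value $r=1$ is always good. Let $r(a)$ be the largest good $r\le q$.

**The ruler.** Let $B=B_{r(a)}(a)$, and for $x\in B$ put
$$\lambda^*(x)=\max_{c\in B}\big(\lambda(c)-|x-c|\big)\ge1 .$$
Partition $B$ from left to right into blocks. The block starting at $x$ has $\lambda^*(x)$ points, except that the last block may be shorter.

This block lies in $B_{\lambda(c)}(c)$, where $c$ attains the maximum, so it lies in the range of $c+t_c$. On the block we have $\lambda\le2\lambda^*(x)$. Every block but the last therefore contributes at least $1/2$ to the sum in (b), so there are at most $K$ blocks.

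Concatenate the truncations of the rulers $c+t_c$ to their blocks. Pad to $K$ pieces by truncating the last ruler to the last point of $B$. This defines $a+\phi'$. By (a), every $(c,t_c)$ used lies in $\Sigma(\pi,a)$.

**The estimate.** Fix $r$. If (a) fails, then
$$p(a)\le2\sum_{c\in B_r(a)}|p(c)-p(c-1)|.$$
If (a) holds and (b) fails, then
$$p(a)\le\frac4K\sum_{c\in B_r(a)}\frac{p(c)}{\lambda(c)}.$$
Each $c$ lies in fewer than $2r$ of the sets $B_r(a)$. Summing over $a$ gives $p\{a:r(a)<r\}\le r\theta$, where $\theta$ is the expression in parentheses in the statement. Finally,
$$\sum_a\frac{p(a)}{r(a)}=\frac1q+\sum_{r=2}^q\frac{p\{a:r(a)<r\}}{r(r-1)}\le\frac1q+\Lambda\theta. \qquad∎$$

### A.5 Proof of the Key Lemma

**Step 1: Parameters.** Let $s$ be the least positive integer with $(k/\beta)^s\ge L^2$. Put
$$K=k^s,\quad h=\beta^s,\quad\Delta=2^{-L},\quad q=(2K)^L,\quad\Lambda=1+\log q,\quad N=sL .$$
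Then $s=O(\log L)$ and $\Lambda=O(L\log L)$. For suitable $C_1,L_0$ and all $L\ge L_0$, we have $\log q\le L^2$ and
$$64\Lambda h\le K,\qquad405\Lambda h\le L^{C_1},\qquad\sum_{j<L}h^j\le h^L\le\Delta q. \tag{5}$$
Also set
$$\eta_j=\lfloor h^j\rfloor,\qquad \gamma_j=(404\Lambda h\Delta+2^{-j})h^{-j}.$$
Let $A\subseteq\{0,\dots,q-1\}^M$ index the unit cubes that meet $X$, so that $|A|\ge e^{-\Delta M}q^M$.

**Step 2: The inductive statement.** Let $z\in\mathbb Z^M$ and $I\subseteq[M]$, and let $\phi_I=(\phi_i)_{i\in I}$ be rulers of depth $N'$. We say that $(z,\phi_I)$ is *carried* if there are maps $y_0,\dots,y_{N'-1}:\mathbb K_{N'}^I\to\mathbb Z^M$, with $y_l$ constant on $l$-cubes and $\|y_l\|\le2\beta^l$, such that
$$z+\sum_{i\in I}\phi_i(v_i)e_i+\sum_{l<N'}y_l(v)\in A\qquad\text{for all }v\in\mathbb K_{N'}^I. \tag{6}$$

Truncating the rulers preserves this property. Indeed, the truncation of $\phi_i$ to $J$ equals $\phi_i\circ\mathrm{pr}_i$, where $\mathrm{pr}_i$ is the nearest-point projection onto the interval $\phi_i^{-1}(J)$. This projection sends each $l$-interval into itself or to a single point. So we may precompose each $y_l$ with $(\mathrm{pr}_i)_{i\in I}$.

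We prove the following for $0\le j\le L$.

> $(\mathrm P_j)$ For every $w$ and $\varepsilon>0$, and all large $M$ (uniformly in $A$), there is a set $G\subseteq\{0,\dots,q-1+\sum_{l<j}\eta_l\}^M$ with $|G|\ge3^{-j}|A|$. Each $z\in G$ has centred rulers $\phi_{z,1},\dots,\phi_{z,M}$, of depth $sj$ and radius at most $q$, such that:
>
> 1. $\frac1M\sum_i1/\operatorname{rad}\phi_{z,i}\le\gamma_j$;
> 2. $(z,\phi_{z,I})$ is carried for all but an $\varepsilon$ fraction of the $w$-subsets $I$.

For $j=0$, take $G=A$ and the zero rulers, which have radius $1$.

**Step 3: Construction for $(\mathrm P_{j+1})$.** Given $w$ and $\varepsilon$, put $\varepsilon_1=\min\{\varepsilon/6,\Delta h^{-j}\}$. Let $\mathcal T$ be the set of centred rulers of depth $sj$ and radius at most $q$. It does not depend on $M$. Take $\varepsilon'$ from Lemma 9 for $\mathcal U,w,\varepsilon_1$, and take $G$ from $(\mathrm P_j)$ for $w,\varepsilon'$.

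By (5), for large $M$,
$$|G+\{0,\dots,\eta_j\}^M|\le(1+\Delta)^Mq^M\le e^{3\Delta M}|G|.$$
Lemma 8 gives a set $S\supseteq G$ with $\frac1M\sum_ib_i(S)\le6\Delta/\eta_j\le12\Delta h^{-j}$.

For $z\in S$ choose $\hat z\in G$ with $\|z-\hat z\|\le\eta_j$, and set $t_i(z)=\phi_{\hat z,i}$. Let $E_I$ be the set of $z\in S$ for which $(\hat z,\phi_{\hat z,I})$ is not carried. Then $\mathbb E|E_I|\le\varepsilon'|S|$, so Lemma 9 applies.

Let $\phi'_i$ be the ruler that Lemma 10 assigns to $\pi_i$ and $a=Z_i$. Given $V_i$, the law of $Z_i$ is $p_i$. So Lemma 9(i), Lemma 10 and (5) give
$$\mathbb E\,\frac1M\sum_i\frac1{\operatorname{rad}\phi'_i}\le\frac1q+\Lambda\Big(\frac{100\Delta}{h^j}+\frac{16\gamma_j}K\Big)\le\frac{101\Lambda\Delta}{h^j}+\frac{\gamma_j}{4h}=\frac{\gamma_{j+1}}2. \tag{7}$$

**Step 4: Verification of $(\mathrm P_{j+1})$.** We claim that $(Z,\phi'_I)$ is carried whenever the event in Lemma 9(ii) occurs.

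Consider an $sj$-cube of $\mathbb K_{s(j+1)}^I$. For each $i\in I$ it selects one piece of $Z_i+\phi'_i$. This piece has the form $c_i+\tilde t_i$, where $(c_i,t_i)\in\Sigma(\pi_i,Z_i)$ and $\tilde t_i$ is a truncation of $t_i$. Let $z'\in S\setminus E_I$ be the point that Lemma 9(ii) provides for $u=((c_i,t_i))_{i\in I}$. Then $(\widehat{z'},\tilde t_I)$ is carried.

Identify the cube with $\mathbb K_{sj}^I$. On it, the maps
$$v\mapsto \widehat{z'}+\sum_{i\in I}\tilde t_i(v_i)e_i\qquad\text{and}\qquad v\mapsto Z+\sum_{i\in I}\phi'_i(v_i)e_i$$
differ by a constant vector of norm at most $\eta_j+1\le2\beta^{sj}$. Let $y_{sj}$ equal this vector on the cube, and take $y_0,\dots,y_{sj-1}$ from $(\widehat{z'},\tilde t_I)$. Doing this on every $sj$-cube, and setting the remaining $y_l$ to zero, proves the claim.

By (7) and Markov's inequality, condition 1 fails for $(Z,\phi')$ with probability at most $1/2$. By the claim, condition 2 fails with probability at most $\varepsilon_1/\varepsilon\le1/6$. So both hold with probability at least $1/3$.

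Since $Z$ is uniform on $S$, it takes at least $|S|/3\ge|G|/3$ values on this event. Let these values form the new set $G$, and for each of them keep the rulers from one successful outcome. This proves $(\mathrm P_{j+1})$.

**Step 5: Conclusion.** Apply $(\mathrm P_L)$ with $\varepsilon<3^{-w}$, and take any $z\in G$. At least half of its rulers have radius at least $1/(2\gamma_L)$. For large $M$, at least a $3^{-w}$ fraction of the $w$-subsets consist of such indices. So $(z,\phi_{z,I})$ is carried for one of these subsets $I$.

For $v\in\mathbb K_N^I$, let $F(v)$ be a point of $X$ in the unit cube indexed by (6). If an edge $(v,v')$ lies in a $j$-cube, then $y_l(v)=y_l(v')$ for $l\ge j$. Since $\beta>2$,
$$\|F(v)-F(v')\|\le2+4\sum_{l<j}\beta^l\le4\beta^j .$$
Thus $F$ is $4$-Cantor.

A line in direction $i$ has length at least
$$2(\operatorname{rad}\phi_{z,i}-1)-1-4\sum_{l<N}\beta^l\ \ge\ \frac1{\gamma_L}-4\beta^N .$$
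Finally $h^L=\beta^N$, and by (5),
$$\gamma_L\le405\Lambda h\Delta h^{-L}\le L^{C_1}2^{-L}\beta^{-N}.$$
This proves Lemma 6. ∎

### A.6 Proof of Theorem 4

**Distortion below $\sqrt2$.** The lower bound is (F3). For the upper bound we use a random graph, as in [2, 3]. Choose $m$ with $2(m-1)/m>D^2$. Give the vertices of a uniformly random graph on $n$ vertices the metric equal to $1$ on edges and $2$ on non-edges. By (1), a subset that embeds with distortion $D$ contains no induced star with $m$ leaves.

By greedy selection, any set of $r>m$ vertices contains $c_mr^2$ subsets of size $m+1$ that pairwise share at most one vertex. These induce stars independently, each with a fixed positive probability. So the probability that some $r$-set contains no induced star is at most $n^re^{-c'_mr^2}$. This is less than $1$ for $r>\log n/c'_m$.

**Distortion above $\sqrt2$.** Fix a small $\varepsilon>0$. By (F2) there is a subset $X$ of at least $n^{c(\varepsilon)}$ points with an ultrametric $u$ satisfying $u/(2+\varepsilon)\le d_X\le u$, in which each label is at most $\varepsilon$ times that of its parent.

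For each internal node $v$, choose one representative leaf below each child. By (F4) and a dilation, there is a map $f_v$ from these representatives to finitely supported measures on $\mathbb R^3$ with
$$\sqrt{u_vd_X(x,y)}\le\mathcal W_2(f_v(x),f_v(y))\le(1+\varepsilon)\sqrt{u_vd_X(x,y)} .$$
This distance lies between $d_X(x,y)$ and $(1+\varepsilon)\sqrt{2+\varepsilon}\,d_X(x,y)$, and it is at most $2u_v$. Extend $f_v$ to $X$ so that it is constant below each child of $v$, and equal to one fixed value in its range on the leaves not below $v$.

Let $x,y$ have lowest common ancestor $v$. Each is within $\varepsilon u_v$ of its representative. Apart from $v$, only nodes on the paths from $v$ down to $x$ and $y$ distinguish them, and these contribute $O(\varepsilon^2u_v^2)$ to the sum of squared distances. Therefore
$$(1-O(\varepsilon))\,d_X(x,y)\le\Big(\sum_{v'}\mathcal W_2(f_{v'}(x),f_{v'}(y))^2\Big)^{1/2}\le(\sqrt2+O(\varepsilon))\,d_X(x,y).$$

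Translate the supports belonging to different nodes far apart inside $\mathbb R^2\times(0,\infty)$. Let $f(x)$ be the average of the translated measures $f_{v'}(x)$. In any coupling of $f(x)$ and $f(y)$, the mass leaving a node's cluster equals the mass entering it, and matching this mass within the cluster is cheaper. So $\mathcal W_2(f(x),f(y))$ is a fixed multiple of the middle expression above. For small $\varepsilon$, the map $f$ has distortion at most $D$, which settles the case of $\mathcal P_2(\mathbb R^d)$.

For $d\ge2$, the map
$$(a,b,t)\mapsto \mathcal N\big(ae_1+be_2,\;t^2 I_d/d\big)$$
is an isometry from $\mathbb R^2\times(0,\infty)$ into the Gaussians with the metric $\mathcal W_2$. Applying it to the atoms of $f(x)$ gives the required embedding into $\mathcal{GM}_2(\mathbb R^d)$. ∎
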